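# Synapse efficiency reaches the rate–distortion limit under sequential pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the weak synapses of a Hebbian associative memory are deleted, the number of stored patterns per remaining input of a neuron is predicted to grow as $(4/\pi)|\log c|$ for a small connecting rate $c$. The predicted retrieval overlap vanishes at that load. We prove that a different choice of deleted synapses gives the efficiency $|\log c|/R(m)$ at any prescribed overlap $0<m<1$, where $R$ is the binary rate–distortion function. The coefficient $1/R(m)$ exceeds $4/\pi$ for every $m$ and is unbounded as $m\to0$. The surviving synapses keep their Hebbian weights and are found in polynomial time. Retrieval takes two steps, starts from cues of vanishing overlap, and persists. No network with the same number of synapses has a larger coefficient for retrieval from such cues in bounded time. For symmetric networks the optimal coefficient is exactly $1/(2R(m))$.

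## I. Introduction

We determine how far pruning can raise the synapse efficiency of an associative memory. The synapse efficiency $S$ is the loading rate divided by the connecting rate $c$.

Under random deletion, $S$ is predicted to stay bounded as $c\to0$ [1,2]. Chechik, Meilijson and Ruppin found that it is better to delete the weakest Hebbian synapses [3]. Mimura, Kimoto and Okada [4] quantified this gain by self-consistent signal-to-noise analysis, a nonrigorous method. For unbiased patterns, and the best of the rules they studied, they obtained

$$
S\simeq\frac4\pi|\log c| .\tag{1}
$$

Related gains are known with synaptic delays [5] and with sparse coding [6,7]. Optimized dilution has also been studied for a single perceptron, by replica calculations and numerical algorithms [8–10].

The rules behind Eq. (1) judge each synapse by its own weight. We let the decision depend also on the synapses already kept, and we let a small group of neurons keep more inputs than the others. The efficiency then becomes $|\log c|/R(m)$ at overlap $m$, where

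$$
R(m)=\frac{1+m}{2}\log(1+m)+\frac{1-m}{2}\log(1-m).\tag{2}
$$

Since $R(m)<\log2<\pi/4$, this exceeds Eq. (1) even when the overlap is arbitrarily close to one. We prove a matching upper bound, and we also solve the problem for symmetric synapses. The results hold whenever $c\to0$ and $cN\to\infty$, with $N$ the number of neurons. This includes the order of limits used in Ref. [4].

Several ideas in the proofs come from earlier work.

- Sequential selection from a random dictionary attains the Gaussian rate–distortion bound in sparse regression codes [11].
- Our selection follows Föllmer's drift [12]. Stochastic control has been used for perceptron algorithms in Refs. [13,14].
- A small attractor network drives a larger layer in the model of Sharma, Chandra and Fiete [15]. Our analysis of the attractor part follows Komlós and Paturi [16].
- We balance errors between patterns by Blackwell's approachability argument [17].
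- The upper bound combines rate–distortion theory with the counting of threshold functions [18].

## II. Model

There are $p=\alpha N$ patterns, with independent components $\xi_i^\mu=\pm1$ of mean zero. We write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. The dynamics is synchronous,

$$
x_i(t+1)=\operatorname{sgn}\Big(\sum_{j\ne i}J_{ij}x_j(t)+h_i\Big),\qquad \operatorname{sgn}0=1.\tag{3}
$$

A *rule with connecting rate $c$* assigns to the patterns real weights $J_{ij}$ and thresholds $h_i$, with $J_{ij}\neq0$ for at most $cN^2$ ordered pairs. It is *symmetric* if always $J_{ij}=J_{ji}$. It is a *deletion* if $h_i=0$ and

$$
J_{ij}=c_{ij}T_{ij},\qquad c_{ij}\in\{0,1\},\qquad T_{ij}=\frac{\xi_i\cdot\xi_j}{\sqrt p}.\tag{4}
$$

We use the notation

$$
K=cN,\qquad \ell=|\log c|,\qquad S=\frac\alpha c=\frac pK .
$$

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\circ$ is the componentwise product.

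### A. Retrieval

A cue of overlap $m_0$ for pattern $\mu$ is obtained by flipping each component of the pattern independently with probability $(1-m_0)/2$. Starting Eq. (3) from this cue, we set

$$
m^\mu(t)=\frac1N\sum_i\xi_i^\mu x_i(t),\qquad \bar m(t)=\frac1p\sum_\mu E\,m^\mu(t).
$$

Probabilities and expectations refer to both patterns and cues.

Given $m$, $m_0$ and a retrieval time $t_0$, let $S_{\rm opt}$ be the largest $p/K$ at which some rule has $\bar m(t)\ge m$ for all $t\ge t_0$. Let $S_{\rm opt}^{\rm sym}$ be the same quantity for symmetric rules.

### B. Sequential deletion

Fix $m\in(0,1)$ and $\epsilon\in(0,1/2)$. We divide the neurons into $n_0=\lceil p\ell^2\rceil$ *core* neurons, $n_1=\lfloor N/\ell^4\rfloor$ *relay* neurons, and the remaining *output* neurons. All synapses from the core to core and relay neurons are kept. Each output neuron keeps some synapses from relay neurons, chosen as follows. Every other synapse is deleted.

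Put $\delta=\epsilon/10$ and $D=(1-2\delta)\ell$. Choose $m'\in(m,1)$ with $R(m')\le(1+\delta)R(m)$, and put

$$
\gamma=\frac{m'-m}{10},\qquad \bar\varphi=\frac{1-m}2-3\gamma .
$$

For $\kappa>0$, let $g(x)=1+m'\tanh(x/\kappa)$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $x\le\kappa$ and to $0$ for $x\ge2\kappa$. If $Z$ is a standard normal variable, then $E[g(Z)\varphi(Z)]\to(1-m')/2$ as $\kappa\to0$. We fix $\kappa$ so that

$$
E[g(Z)\varphi(Z)]\le\bar\varphi-\gamma.\tag{5}
$$

With $P_s\psi(x)=E\psi(x+\sqrt{1-s}\,Z)$ for $0\le s\le1$, define three functions of $(s,x)$:

$$
u=\frac{P_sg'}{P_sg},\qquad v=\frac{P_s(g\varphi)}{P_sg},\qquad G=\frac{P_s(g\log g)}{P_sg}-\log P_sg.\tag{6}
$$

Note that $u>0$, and put $\beta=u(0,0)$. For an output neuron $i$, the synapses kept so far determine normalized weights, stabilities and a clock:

$$
w_{ij}=\frac{c_{ij}T_{ij}}{\beta\sqrt p},\qquad X_i^\mu=\sum_jw_{ij}\xi_i^\mu\xi_j^\mu,\qquad s=\sum_jw_{ij}^2.\tag{7}
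$$

The output neurons are treated one after another. When neuron $i$ is reached, let $\omega^\mu$ be the positive part of

$$
\Lambda^\mu=\sum_{i'\text{ already treated}}\big[\varphi(X_{i'}^\mu)-\bar\varphi\big].
$$

Neuron $i$ starts with no synapse and repeats the following steps. Functions are evaluated componentwise at $(s,X_i)$, and the subscript $x$ denotes a derivative.

1. Put $U=u(s,X_i)$, $w_0=\sqrt{2D}/|U|$ and $\theta=w_0U$. Stop if $s+4w_0^2>1$.
2. Put $\sigma=-\operatorname{sgn}\sum_jw_{ij}$, and $b_0=\omega\circ v_x$, $b_1=(1,\dots,1)$, $b_2=u_x$, $b_3=G_x$.
3. Keep the synapse from the first relay neuron $j$, not yet used by $i$, for which $z=\sigma\,\xi_i\circ\xi_j$ satisfies
$$
b_0\cdot(z-\theta)\le0,\qquad |b_r\cdot(z-\theta)|\le10|b_r|\quad(r=1,2,3).\tag{8}
$$
Stop if there is no such $j$.

The procedure is designed to steer the stabilities toward the law with density $g$ relative to the standard normal. Each kept synapse supplies about $D$ nats of the required relative entropy.

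## III. Results

We first bound the efficiency of every rule. We then show that sequential deletion attains the bound, and finally treat symmetric synapses.

### A. Upper bound

**Theorem 1.** *Let $0<c<1$, $K\ge1$ and $S\ge1$. If a rule with connecting rate $c$ has $\bar m(t)\ge m\ge0$ at time $t$, then*

$$
S\,[R(m)-R(m_0)]\le\chi(\ell+1)+t\,(2\log S+1),\tag{9}
$$

*where $\chi=1$ in general and $\chi=1/2$ for a symmetric rule. If the weights and thresholds belong to a fixed set of $Q$ values, the last term may be replaced by $2\log Q$, whatever $t$ is.*

The proof is in Appendix A.

### B. Sequential deletion

**Theorem 2.** *For $m\in(0,1)$ and $\epsilon\in(0,1/2)$ there are positive constants $c_0,K_0,C$ with the following property. Suppose that $c\le c_0$, $K\ge K_0$ and*

$$
\epsilon\le\frac{S\,R(m)}{|\log c|}\le1-\epsilon.\tag{10}
$$

*Then sequential deletion is a rule with connecting rate $c$. For every $m_0\in[\ell^{-1/4},1]$, every pattern $\mu$ and every $t\ge2$,*

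$$
\operatorname{Prob}[\,m^\mu(t)\ge m\,]\ge1-\frac C{|\log c|}.\tag{11}
$$

The proof is in Appendices B–D. The rule uses $O(N^2Kp)$ arithmetic operations and evaluations of fixed smooth functions. The time in Eq. (11) may depend on $N$ in any way, so the bound also applies after the trajectory has reached its attractor.

### C. Symmetric synapses

**Theorem 3.** *Replace $S$ by $2S$ in Eq. (10). Then Eq. (11) holds, with suitable $c_0,K_0,C$, for a symmetric rule with connecting rate $c$. Its nonzero weights equal $T_{ij}$, except for $O(cN^2/\ell)$ weights that are positive multiples of $T_{ij}$.*

*Proof.* Apply Theorem 2 with $c/2$ and $\epsilon/2$. Add the reverse of every core-to-relay and relay-to-output synapse. There are now at most $cN^2$ synapses.

Let $\Gamma=4Np$. Multiply the weights within the core by $\Gamma^2$, and those between core and relay by $\Gamma$. This affects $O(n_0n_1)=O(cN^2/\ell)$ weights. Give core neurons the threshold $\Gamma^2/(2\sqrt p)$ and relay neurons the threshold $\Gamma/(2\sqrt p)$.

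The original fields lie in $p^{-1/2}\mathbb Z$. Adding $1/(2\sqrt p)$ preserves their signs and makes their absolute values at least $1/(2\sqrt p)$. The reverse synapses contribute at most $\Gamma N\sqrt p<\Gamma^2/(2\sqrt p)$ to a core field, and at most $N\sqrt p<\Gamma/(2\sqrt p)$ to a relay field. Output fields are unchanged. Hence every trajectory is the same as before. ∎

### D. Optimal synapse efficiency

**Theorem 4.** *Fix $m\in(0,1)$. Let $c\to0$ and $cN\to\infty$, with $\ell^{-1/4}\le m_0\to0$ and $2\le t_0=o(\ell/\log\ell)$. Then*

$$
S_{\rm opt}=(1+o(1))\frac{|\log c|}{R(m)},\qquad S_{\rm opt}^{\rm sym}=(1+o(1))\frac{|\log c|}{2R(m)}.\tag{12}
$$

*The first value is attained by deletion from the Hebbian matrix.*

*Proof.* At $t=t_0$, the last term of Eq. (9) is $o(\max\{S,\ell\})$. Also $R(m_0)\to0$. This gives the upper bounds. For the lower bounds, apply Theorems 2 and 3 with an overlap $m_1>m$. They give $\bar m(t)\ge m_1-O(1/\ell)\ge m$ for all $t\ge2$. Then let $m_1\downarrow m$ and $\epsilon\downarrow0$. ∎

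To compare this with deletion of the weakest synapses, we take the limit $c\to0$ in the order-parameter equations of Ref. [4]. For clipped synapses and minimal value deletion, they reduce to $m=\operatorname{erf}(m\sqrt{\ell/S})$, or

$$
\frac S\ell=\Big[\frac m{\operatorname{erf}^{-1}m}\Big]^2.\tag{13}
$$

Equation (1) is the limit $m\to0$ of this prediction, which is not used in our proofs.

**Table I.** Asymptotic value of $S/|\log c|$ at overlap $m$.

| $m$ | $\to0$ | 0.5 | 0.8 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|---|---|
| Prediction of Ref. [4], Eq. (13) | 1.27 | 1.10 | 0.78 | 0.60 | 0.30 | 0 |
| Symmetric optimum | $1/m^2$ | 3.82 | 1.36 | 1.01 | 0.76 | 0.72 |
| General optimum | $2/m^2$ | 7.64 | 2.72 | 2.02 | 1.51 | 1.44 |

## IV. Retrieved information for a limited number of synapses

Suppose that only $\Sigma=cN^2$ synapses can be maintained. Reproducing $p$ patterns with overlap $m$ requires $NpR(m)$ nats, which is $SR(m)$ nats per synapse. Under the conditions of Theorem 4, the optimum of this quantity is

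$$
(1+o(1))\log\frac{N^2}{\Sigma},
$$

independently of $m$. To leading order, this is the entropy per synapse of the choice of $\Sigma$ survivors among $N^2$ candidates. Thus all the information in the wiring can be recovered by the dynamics, whether it is spent on a few accurate memories or on many rough ones.

Symmetric wiring has half as much entropy, and the optimum is $\ell/2$. In comparison, the value of $SR(m)$ given by Eq. (13) peaks numerically at about $0.30\,\ell$. Our results concern small $c$, so they do not locate the connecting rate that maximizes the memory performance $\alpha/\sqrt c$ of Refs. [3,4].

## V. Conclusion

We have determined the optimal synapse efficiency at every retrieval overlap $0<m<1$, for general and for symmetric networks. In the general case the Hebbian weights need no change, and the whole gain over Eq. (1) comes from the choice of survivors.

Some questions remain open. We have treated only unbiased patterns. The connecting rate is an average, and a vanishing fraction of our neurons has more than $cN$ inputs. The symmetric construction strongly amplifies a vanishing fraction of its synapses. Finally, for weights of unlimited precision, our upper bound is sharp only for retrieval times $o(\ell/\log\ell)$.

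## Appendix A: Counting bound

We prove Theorem 1. Let $\Xi$ be the array of all patterns. Let $V$ consist of one independently generated cue for each pattern, and let $Y$ consist of the $p$ resulting states at time $t$.

The components of $\Xi$ are independent. Fano's inequality and the convexity of $R$ therefore bound the mutual information from below:

$$
I(\Xi;Y)\ge\sum_{i,\mu}I(\xi_i^\mu;Y_i^\mu)\ge\sum_{i,\mu}R\big(E\,\xi_i^\mu Y_i^\mu\big)\ge NpR(m).
$$

On the other hand, $I(\Xi;Y)\le I(\Xi;V)+H(Y|V)$ and $I(\Xi;V)=NpR(m_0)$. Hence

$$
Np\,[R(m)-R(m_0)]\le H(Y|V).\tag{A1}
$$

We count the possible values of $Y$ for fixed $V$. The wiring is a choice of at most $\chi cN^2$ pairs out of at most $\chi N^2$. The number of choices is at most

$$
c^{-\chi cN^2}(1+c)^{\chi N^2}\le e^{\chi NK(\ell+1)}.
$$

Fix the wiring, with in-degrees $k_i$, and fix the $p$ current states. Threshold functions of $k_i$ variables have Vapnik–Chervonenkis dimension $k_i+1$. By Sauer's lemma, the number of possible next outputs of neuron $i$ on these $p$ states is at most

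$$
\sum_{r\le k_i+1}\binom pr\le S^{k_i+1}(1+1/S)^p\le S^{k_i+1}e^K.
$$

Since $\sum_i(k_i+1)\le2NK$, each time step multiplies the number of possibilities by at most $e^{NK(2\log S+1)}$. Thus $H(Y|V)$ is at most $NK$ times the right side of Eq. (9), and Eq. (A1) gives the claim.

With $Q$ allowed values, each wiring carries at most $Q^{2NK}$ networks, and the network and $V$ determine $Y$. This gives the last statement. ∎

## Appendix B: Supply of candidate synapses

From now on we assume Eq. (10). The letter $C$ and all implied constants depend only on $m$ and $\epsilon$, and we take $c_0$ small and $K_0$ large as needed. In particular $p\asymp K\ell$ and $K\le p\le n_0\le n_1$.

We use the following $\varepsilon$-net theorem [19]. Suppose a class of sets cuts at most $\Pi(2n)$ different subsets out of any $2n$ points, and let $n\ge8/a$. Draw $n$ independent points from a distribution. The probability that some set of the class has measure greater than $a$ but contains no sample point is at most $2\Pi(2n)2^{-an/2}$.

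**Lemma 1.** *With probability at least $1-e^{-p}$, the relay patterns have the following property.*

(P) *Let $\theta,b_0,\dots,b_3\in\mathbb R^p$, with $|\theta|^2\le2D$ and $\max_\mu|\theta^\mu|\le\delta$, and let $y\in\{\pm1\}^p$. Then $z=y\circ\xi_j$ satisfies Eq. (8) for more than $p$ relay neurons $j$.*

*Proof.* The signs $y$ can be absorbed into $\theta$ and the $b_r$, so we take $y=(1,\dots,1)$. Let $Q_\theta$ be the product distribution on $\{\pm1\}^p$ with mean $\theta$.

Under $Q_\theta$, the centered variable $B=b_0\cdot(z-\theta)$ satisfies $EB^4\le3(EB^2)^2$. Indeed, each independent summand does, because $(\theta^\mu)^2\le1/3$. Hölder's inequality gives $(E|B|)^2\ge EB^2/3$. The negative part of $B$ has mean $E|B|/2$, so the Cauchy–Schwarz inequality gives $Q_\theta[B\le0]\ge1/12$.

By Chebyshev's inequality, each of the other three conditions in Eq. (8) fails with probability at most $1/100$. The same holds for the extra condition $\theta\cdot(z-\theta)\le10|\theta|$. All five conditions therefore hold with $Q_\theta$-probability greater than $1/25$.

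On this event, the inequality $\log(1+x)\le x-x^2/2+x^3/3$ bounds the log-density of $Q_\theta$ relative to the uniform distribution:

$$
\sum_\mu\log(1+\theta^\mu z^\mu)\le\Big(\frac12+\frac\delta3\Big)|\theta|^2+10|\theta|\le(1-\delta)\ell+15\sqrt\ell .
$$

Hence the set defined by Eq. (8) has uniform measure greater than $a=c^{1-\delta/2}$.

Such a set is an intersection of seven half-spaces, so $\Pi(2n)\le[2en/(p+1)]^{7(p+1)}$. Remove any $p$ relay neurons and apply the $\varepsilon$-net theorem to the remaining $n=n_1-p$. A union bound over the removed set shows that (P) fails with probability at most

$$
\exp\big(CK\ell^2-Kc^{-\delta/2}/(C\ell^4)\big)\le e^{-p}.\qquad∎
$$

Property (P) is uniform in all its parameters. It therefore applies even when they depend on the patterns.

## Appendix C: Stabilities after sequential deletion

**Lemma 2.** *Each output neuron keeps at most $(1-\epsilon/2)K$ synapses, and*

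$$
\sum_jw_{ij}^2\le1,\qquad\Big|\sum_jw_{ij}\Big|\le1.\tag{C1}
$$

*If (P) holds, then for every $\mu$ at most $[(1-m)/2-2\gamma]N$ output neurons have $X_i^\mu\le\kappa$.*

*Proof.* Since $1-m'\le g\le1+m'$, the functions in Eq. (6) and each of their derivatives are bounded on $[0,1]\times\mathbb R$. Let

$$
\mathcal L=\partial_s+\tfrac12\partial_x^2+u\,\partial_x .
$$

Each $P_s\psi$ solves the backward heat equation, and $u=\partial_x\log P_sg$. Direct differentiation gives $\mathcal L(P_s\psi/P_sg)=0$ and $\mathcal L\log P_sg=u^2/2$. Therefore

$$
\mathcal Lu=\mathcal Lv=0,\qquad\mathcal LG=-\tfrac12u^2.\tag{C2}
$$

Jensen's inequality gives $G\ge0$. By the symmetry of $Z$, we have $Eg(Z)=1$ and

$$
G(0,0)=E\,R\big(m'\tanh(Z/\kappa)\big)\le R(m').
$$

*One step.* Fix an output neuron and omit its index. Put $\rho=\sqrt{D/p}=O(K^{-1/2})$ and $\eta=\rho+D^{-1/2}$. Both are as small as we wish. Let $\bar U$ be the mean of the components of $U$, and put $\Delta=|\bar U/\beta-1|$. Initially $\Delta=0$.

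Suppose that $\Delta\le1/4$ before a step. Then $|U|\asymp\sqrt p$, so $w_0\asymp\rho$ and $\max_\mu|\theta^\mu|\le C\rho\le\delta$. The selected synapse has normalized weight $\sigma w$, where

$$
w=\frac{b_1\cdot z}{\beta p}=w_0\frac{\bar U}{\beta}+O(p^{-1/2}).
$$

It changes $(s,X)$ into $(s+w^2,X+wz)$. Since $p^{-1/2}=\rho D^{-1/2}$, we have

$$
|w-w_0|\le w_0(\Delta+C\eta),
$$

and so $w_0/2\le w\le2w_0$. In particular, the clock stays at most $1$. For $F=u,v,G$, Taylor's formula and $\theta=w_0U$ give

$$
F(s+w^2,X^\mu+wz^\mu)-F(s,X^\mu)=wF_x\,(z^\mu-\theta^\mu)+w^2\mathcal LF+O\big(\rho^2(\Delta+\eta)\big).\tag{C3}
$$

*The Hebbian weight stays close to $w_0$.* Average Eq. (C3) over $\mu$ with $F=u$, and use the test $b_2$. After the step, $\Delta+\eta$ has grown by a factor of at most $1+C\rho^2$. There are at most $C/\rho^2$ steps, because each advances the clock by at least $\rho^2/C$. By induction, $\Delta\le C\eta<1/4$ throughout.

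This proves the first bound in Eq. (C1). The second holds because each new weight has absolute value at most $1$ and sign opposite to the current sum.

*Number of synapses.* Sum Eq. (C3) over $\mu$ with $F=G$, and use the test $b_3$. Each step changes $\sum_\mu G(s,X^\mu)$ by

$$
-\tfrac12w^2|U|^2+O(\rho\sqrt p+p\rho^2\eta)=-D\,(1+O(\eta)).
$$

This sum starts at no more than $pR(m')$ and is never negative. The number of steps is thus at most

$$
(1+C\eta)\frac{pR(m')}D\le(1+C\eta)\frac{(1-\epsilon)(1+\delta)}{1-2\delta}K\le\Big(1-\frac\epsilon2\Big)K.
$$

*Weighted error.* Now assume (P). Fewer than $p$ relay neurons are ever used by this neuron, so step 3 always succeeds. The procedure therefore stops with $1-s=O(\rho^2)$.

By Eq. (C3) with $F=v$, and the test $b_0$, each step increases $\sum_\mu\omega^\mu v(s,X^\mu)$ by at most $C\rho^2\eta\sum_\mu\omega^\mu$. We have $v(1,x)=\varphi(x)$, and $v(0,0)\le\bar\varphi-\gamma$ by Eq. (5). Hence, at the end,

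$$
\sum_\mu\omega^\mu[\varphi(X^\mu)-\bar\varphi]\le(C\eta-\gamma)\sum_\mu\omega^\mu\le0.\tag{C4}
$$

*Balance between patterns.* Treating one neuron adds to $\Lambda$ a vector $d$ with $|d|^2\le p$. By Eq. (C4), $\Lambda_+\cdot d\le0$, where $\Lambda_+=\omega$ is the positive part. Thus

$$
|(\Lambda+d)_+|^2\le|\Lambda_++d|^2\le|\Lambda_+|^2+p.
$$

After all output neurons are treated, $\Lambda^\mu\le\sqrt{Np}\le\gamma N$ for every $\mu$. So $\sum_i\varphi(X_i^\mu)\le(\bar\varphi+\gamma)N$. This proves the last claim, because $\varphi\ge0$ and $\varphi=1$ on $(-\infty,\kappa]$. ∎

The core and relay neurons receive at most $2n_0n_1=O(KN/\ell)$ synapses in total. Together with Lemma 2, this shows that the whole network has at most $KN=cN^2$ synapses.

## Appendix D: Retrieval dynamics

We prove Eq. (11). Fix $\mu$, put $q=p-1$, and let $\xi_j'\in\{\pm1\}^q$ be $\xi_j$ without its component $\mu$.

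We use one standard estimate [20, Theorem 4.4.5]. For $n\ge q$, an $n\times q$ matrix of independent uniform signs has operator norm at most $C_1\sqrt n$ with probability at least $1-2e^{-n}$, where $C_1$ is an absolute constant.

### 1. The core

Let $A$ be the matrix whose rows are the vectors $\xi_k'$ of the core neurons. In this subsection, $x(t)$ and $\xi^\mu$ are restricted to the core. Define the signal and the crosstalk by

$$
M(t)=\frac{\xi^\mu\cdot x(t)}{n_0},\qquad W(t)=\frac{A^{\mathsf T}x(t)}{n_0}.
$$

Put $\alpha_0=p/n_0\le\ell^{-2}$. Let $\mathcal E_t$ be the event that $M(t)\ge m_0/2$ and $|W(t)|\le3\sqrt{\alpha_0}$.

**Lemma 3.** *With probability at least $1-Ce^{-p/2}$, the event $\mathcal E_t$ holds for all $t\ge0$.*

*Proof.* For a nonzero vector $y$ independent of $A$, the components of $A^{\mathsf T}y/|y|$ are, given $y$, independent and sub-Gaussian with parameter one. Hence $E\exp(|A^{\mathsf T}y|^2/4|y|^2)\le2^{p/2}$, and

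$$
\operatorname{Prob}\big[\,|A^{\mathsf T}y|^2>4|y|^2(p+r)\,\big]\le e^{-p/2-r}\qquad(r\ge0).\tag{D1}
$$

Put $\lambda=144C_1^2\alpha_0/m_0^2$. Then $\lambda/\alpha_0=O(\ell^{1/2})$ and $\lambda=O(\ell^{-3/2})$.

Apply Eq. (D1) with $r=0$ to $x(0)$ and to $\xi^\mu$. Apply it also with $r=\lambda n_0\log(e/\lambda)$ to the restrictions of $\xi^\mu$ to sets of at most $\lambda n_0$ neurons. There are at most $e^r$ such sets. Finally, use Hoeffding's inequality for $M(0)$.

Outside an event of probability $Ce^{-p/2}$, we find that $\mathcal E_0$ holds, that $\|A\|\le C_1\sqrt{n_0}$, and that every state $x$ with at most $\lambda n_0$ errors satisfies

$$
\frac{|A^{\mathsf T}x|}{n_0}\le2\sqrt{\alpha_0}+4\sqrt{\lambda[\alpha_0+\lambda\log(e/\lambda)]}\le3\sqrt{\alpha_0}.\tag{D2}
$$

The field of core neuron $k$ is a positive multiple of $M\xi_k^\mu+(AW)_k-\alpha_0x_k$. On $\mathcal E_t$, an error at time $t+1$ requires $|(AW)_k|\ge m_0/4$. The number of errors is then at most $16\|A\|^2|W|^2/m_0^2\le\lambda n_0$. So $M(t+1)\ge1-2\lambda\ge m_0/2$, and Eq. (D2) gives $\mathcal E_{t+1}$. ∎

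### 2. Errors of the relay neurons

The relay neurons make few errors. These errors are correlated, however, and an output neuron could amplify them by a factor of order $\sqrt K$. The next lemma uses the symmetry of the crosstalk to exclude this.

**Lemma 4.** *Let $q\ge2$, and let $z_1,\dots,z_n\in\{\pm1\}^q$ be the rows of a matrix $B$. Let $\psi(z)=\operatorname{sgn}(b+W\cdot z)-b'$, with $b,b'\in\mathbb R$ and $W\in\mathbb R^q$, and let $\langle\psi^2\rangle$ be its mean square on $\{\pm1\}^q$. If $\pi$ is a uniformly random signed permutation of the coordinates, then for every $w\in\mathbb R^n$,*

$$
E_\pi\Big[\sum_jw_j\psi(\pi z_j)\Big]^2\le\langle\psi^2\rangle\Big[\Big(\sum_jw_j\Big)^2+\frac{2\|B\|^2|w|^2}q\Big]+\frac1q\Big(\sum_j|w_j|\Big)^2.\tag{D3}
$$

*Proof.* Expand $\psi(z)=\sum_I\hat\psi(I)z^I$, where $z^I=\prod_{\nu\in I}z^\nu$. The random signs remove all cross terms. The left side of Eq. (D3) thus equals $\sum_I\hat\psi(I)^2a_{|I|}$, where $a_k$ is the average of $(\sum_jw_jz_j^I)^2$ over sets $I$ of size $k$.

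For every set $I'$,

$$
\sum_{\nu=1}^q\Big(\sum_jw_jz_j^{I'}z_j^\nu\Big)^2\le\|B\|^2|w|^2.
$$

Let $1\le k\le q-1$. A uniform set of size $k$ is obtained from a uniform set of size $k-1$ by adding one of $q-k+1$ elements. It is also obtained from a uniform set of size $k+1$ by removing one of $k+1$ elements. Therefore

$$
a_k\le\frac{\|B\|^2|w|^2}{\max\{q-k+1,\,k+1\}}\le\frac{2\|B\|^2|w|^2}q.
$$

Also $a_0=(\sum_jw_j)^2$. By Parseval's identity, the terms with $k<q$ are bounded by the first part of the right side of Eq. (D3).

For the full set $I=\{1,\dots,q\}$, we use $a_q\le(\sum_j|w_j|)^2$. The function $\psi$ is monotone in each coordinate, so its discrete derivative $\partial_\nu\psi$ has constant sign. Hence

$$
|\hat\psi(I)|\le\langle|\partial_\nu\psi|\rangle=|\hat\psi(\{\nu\})|
$$

for every $\nu$. Since $\sum_\nu\hat\psi(\{\nu\})^2\le1$, we get $\hat\psi(I)^2\le1/q$. ∎

### 3. The output neurons

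Condition on the patterns of the relay and output neurons. They determine all the weights $w_{ij}$. Except with probability $Ce^{-p}$, property (P) holds and the matrix of relay vectors $\xi_j'$ has norm at most $C_1\sqrt N$. We assume both.

Fix $t\ge2$ and write $(M,W)=(M(t-2),W(t-2))$. Relay neuron $j$ has the state

$$
x_j(t-1)=\operatorname{sgn}(M\xi_j^\mu+W\cdot\xi_j').
$$

The pair $(M,W)$ depends only on the patterns and the cue in the core, so it is independent of the conditioning.

Apply a signed permutation to the patterns other than $\mu$, on the core only. This preserves their distribution. It also leaves the core weights and the core trajectory unchanged, while acting on $W$ by the same signed permutation. Hence $(M,W)$ has the same distribution as $(M,\pi^{\mathsf T}W)$, with $\pi$ uniform and independent. The event $\mathcal E_{t-2}$ is unaffected by $\pi$.

For $\tau=\pm1$, put $\psi_\tau(z)=\operatorname{sgn}(M\tau+W\cdot z)-\tau$. On $\mathcal E_{t-2}$, Hoeffding's inequality gives

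$$
\langle\psi_\tau^2\rangle\le4e^{-M^2/(2|W|^2)}\le4e^{-\ell^{3/2}/72}\le c^2.
$$

The normalized field of output neuron $i$, multiplied by $\xi_i^\mu$, equals

$$
X_i^\mu+\xi_i^\mu(Y_++Y_-),\qquad Y_\tau=\sum_{j:\,\xi_j^\mu=\tau}w_{ij}\psi_\tau(\xi_j').
$$

By Lemma 2, the weights in $Y_\tau$ have Euclidean norm at most $1$. Their absolute values sum to at most $\sqrt K$, and their sum has absolute value at most $(1+|X_i^\mu|)/2$. Lemma 4 now gives

$$
E[\,Y_\tau^2\,;\mathcal E_{t-2}]\le c^2\Big[1+(X_i^\mu)^2+\frac{CN}q\Big]+\frac Kq\le\frac C\ell\big[1+(X_i^\mu)^2\big].
$$

If $X_i^\mu>\kappa$, an error at time $t$ requires $|Y_++Y_-|\ge X_i^\mu$. The probability that this happens together with $\mathcal E_{t-2}$ is at most $C/\ell$. By Markov's inequality and Lemma 3, at most $\gamma N$ of these neurons are wrong, except with probability $C/\ell$.

By Lemma 2, at most $[(1-m)/2-2\gamma]N$ output neurons have $X_i^\mu\le\kappa$. The core and relay neurons number at most $\gamma N$. Thus at most $(1-m)N/2$ neurons are wrong in all, which means $m^\mu(t)\ge m$. The exceptional events have total probability at most $C/\ell$. This completes the proof of Theorem 2. ∎
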